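# The Price of Fresh Information: Secrecy and Phase Transitions in Contextual Bandits with Paid Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with paid observations, a loss is bought at once or never. We ask what happens when it can also be bought later, at a price that falls with its age. For every non-increasing price curve in $[0,1]$ and any fixed number of actions, we determine the minimax regret up to factors polylogarithmic in the horizon $T$. The answer depends polynomially on a distinction that does not affect the rate at a constant price: whether the adversary sees nothing, sees the learner's actions, or also sees its purchases. If losses become free after $T^{1/3}$ rounds, the three rates are $T^{1/2}$, $T^{7/12}$ and $T^{2/3}$. If the price at age $k$ is $k^{-\alpha}$, the cost-free rate $\sqrt T$ returns at $\alpha=1/2$ in the first case, at $\alpha=1$ in the second, and never in the third. Our main tool is a complex-valued importance weight, with which a learner reproduces the joint law of the actions of a better-informed learner.

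## 1. Introduction

Gong and Zhang (2026) study adversarial contextual bandits in which each observed loss must be paid for. A constant price raises the minimax regret from order $T^{1/2}$ to order $T^{2/3}$. Adding free observations changes this order only when they can replace essentially all the paid ones.

Often, however, the expensive part of an observation is its freshness. Live market data are costly, while delayed quotes are free. A human rating of a chatbot answer costs more when it is rushed. In such applications the learner can combine a small fresh sample with a large stale one.

Write $c_k$ for the price of a loss that is $k$ rounds old. Two questions arise. *Q1: How quickly must prices fall for the cost of information to disappear? Q2: Does the learner gain by keeping its purchases secret?*

Known techniques suggest choosing one age and buying a random sample at that age. We show that this is optimal when purchases are visible, as they are to the adversary of Gong and Zhang. Otherwise it can be polynomially suboptimal. The table gives the minimax rates for a fixed number of actions and policies, without logarithmic factors.

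| The adversary sees | $c_k=1$ for $k\le d$, then free | $c_k=k^{-\alpha}$ |
|---|---|---|
| nothing | $\min\{T^{1/2}+(dT)^{1/3},\ T^{2/3}\}$ | $T^{1/2}+T^{(2-\alpha)/3}$ |
| actions | $\min\{d^{1/4}T^{1/2}+(d^2T)^{1/3},\ T^{2/3}\}$ | $T^{1/2}+T^{(4-\alpha)/6}$ |
| actions and purchases | $\min\{(dT)^{1/2},\ T^{2/3}\}$ | $T^{(2+\alpha)/(3+2\alpha)}$ |

**Contributions.**

1. **Algorithm Development:** We give near-optimal learners for every price curve and all three adversaries (Theorem 2.1). The main case is the adversary who sees actions. It can estimate the error in a small fresh sample from the learner's play and then exploit it. Our learner makes this error statistically invisible.

2. **Lower Bounds and Phase Transitions:** We prove matching lower bounds, including the dependence on the number of policies (Theorem 2.2). They locate the thresholds at which falling prices begin to help and at which information becomes effectively free (Section 3).

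### 1.1. Related work

**Paid observations.** Seldin et al. (2014) introduced bandits with paid observations, following label-efficient prediction (Cesa-Bianchi et al., 2005). Gong and Zhang (2026) treat policy classes and free budgets. Prices in these works do not depend on age.

**Delayed feedback.** With $N$ experts, a delay of $d$ rounds gives regret $\Theta(\sqrt{(d+1)T\ln N})$ (Weinberger and Ordentlich, 2002). Ryabchenko et al. (2025) let the learner choose which delayed losses to track, but it cannot shorten their delays. Our upper bound for visible purchases is a routine combination of delay and label-efficient arguments. To our knowledge, the other two rates are new.

**Simulation from samples.** Dughmi et al. (2017) sample exactly from exponential weights using noisy inputs. Our oblivious learner adapts the Poisson-minibatch Gibbs sampler of Zhang and De Sa (2019). Both methods control the law of one draw, whereas an adversary who sees actions observes many draws made from the same sample. Hassidim et al. (2020) hide an algorithm's randomness from an adaptive adversary through differential privacy. We instead match the law of the whole transcript. The use of complex noise to remove the bias of analytic functions appears in Stefanski (1989) for Gaussian errors.

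**Trading against the learner.** Our main lower bound moves the losses against the learner's accumulated position, much as the market maker of Kyle (1985) does. It uses a betting rule that almost never loses, in the spirit of Even-Dar et al. (2008) and Kapralov and Panigrahy (2011).

## 2. Age-Dependent Prices

### 2.1. Adversarial Setting

There are $K\ge2$ actions and a known class $\Pi$ of at most $N$ policies, where $N\ge2$. In round $t$, the adversary chooses a context $x_t$ and a hidden loss vector $\ell_t\in[0,1]^K$. The learner sees $x_t$ and plays $a_t$. We call $\ell_t$ *record* $t$ and abbreviate $\ell_t(\pi)=\ell_t(\pi(x_t))$.

**Assumption 2.1** (Price Curve)**.** Prices $1\ge c_1\ge c_2\ge\dots\ge0$ are known. At the end of round $t$, the learner may buy any $\ell_u(a)$ with $u\le t$ at price $c_k$, where $k=t-u+1$ is its age. There is no other feedback.

A record bought at age $k$ is thus available from round $u+k$ on. The regret is
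$$\mathbb E\Big[\sum_{t=1}^T\ell_t(a_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi)+\text{total payments}\Big].$$

**Assumption 2.2** (Three Adversaries)**.** The adversary knows the learner's algorithm but not its random seed. In the *oblivious* game, all contexts and losses are fixed in advance. In the *secret* game, they may depend on earlier actions. In the *public* game, they may depend on earlier actions and purchases.

Let $\mathfrak R_{\rm obl}(T)$, $\mathfrak R_{\rm sec}(T)$ and $\mathfrak R_{\rm pub}(T)$ be the minimax regrets for the worst class $\Pi$. Put
$$H=\lfloor\log_2N\rfloor,\qquad \tau=\lfloor T/H\rfloor,\qquad m=\lceil8\ln T\rceil,$$
and assume $T\ge\max\{2,H\}$. Then $\ln N\le2H$ and $T\le2H\tau$. With $k$ ranging over positive integers, define
$$
\begin{aligned}
\rho_{\rm obl}&=\sqrt\tau+\max_{k\le\tau}\,(c_kk\tau)^{1/3},\\
\rho_{\rm sec}&=\sqrt\tau+\max_{k\le\sqrt\tau}\big\{(c_k\tau)^{1/2}k^{1/4}+(c_kk^2\tau)^{1/3}\big\},\\
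\rho_{\rm pub}&=\min_{k\ge1}\big\{\sqrt{k\tau}+(c_k\tau^2)^{1/3}\big\}.
\end{aligned}
$$
We will show that the regret of each game is $H\rho$, up to logarithmic factors, when $K$ is fixed.

### 2.2. Algorithm Design

All our learners imitate one reference learner. Given $\rho\in[\sqrt\tau,\tau]$, set
$$p=\tau/\rho^2,\qquad\gamma=\rho/\tau,\qquad\text{so that }p\gamma=1/\rho .$$
Draw a set $S$ that contains each round independently with probability $p$. The reference learner draws a policy in round $t$ from
$$w_t(\pi)\propto\exp\Big(-\gamma\sum_{u\in S,\ u<t}\ell_u(\pi)\Big).$$

**Lemma 2.1.** Suppose that, for each $t$, the event $\{t\in S\}$ is independent of the joint history of $S\cap[t-1]$ and the contexts and losses through round $t$. Then
$$\mathbb E\Big[\sum_t\sum_\pi w_t(\pi)\ell_t(\pi)-\min_\pi\sum_t\ell_t(\pi)\Big]\le7H\rho .$$

Computing $w_t$ requires all of $S$ at the highest price. We instead buy all of $S$ at a later age $D$, a power of two, and only small subsets earlier.

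The *scales* are the powers of two below $D$. In round $t$, a record $u\in S$ is *old* if $t-u\ge D$. It is *young, of scale* $k(u)=k$, if $k\le t-u<2k$ for a scale $k$. Let $\bar w_t$ be the exponential weights computed from old records only.

**Matching one action.** Against an oblivious adversary, only the marginal law of each action matters.

---

**Algorithm 1** Learner for the Oblivious Game

1. Let $D$ be the largest power of two at most $\tau$. Buy every record in $S$ at age $D$.
2. For each scale $k$, let $\lambda_k=2\gamma+4m\gamma^2(2pk+m)$. For $u\in S$ and $i\le2m$, draw independent counts $M_{u,k,i}\sim{\rm Poisson}(\lambda_k)$. Buy record $u$ at age $k$ if one of these counts is positive.
3. In round $t$, start from any policy $\pi$. For $i=1,\dots,2m$:
   - For each young $u$, delete each of its $M_{u,k(u),i}$ points independently with probability $\gamma\ell_u(\pi)/\lambda_{k(u)}$. Let $M'_u$ be the number left.
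   - Redraw $\pi$ with probability proportional to $\bar w_t(\pi)\prod_{u\text{ young}}(\lambda_{k(u)}-\gamma\ell_u(\pi))^{M'_u}$.
4. Play $\pi(x_t)$.

---

**Matching a sequence of actions.** Algorithm 1 reuses its sample, so its actions are correlated. For the secret game we must remove this correlation. We use rejection sampling, and simulate the acceptance coins with the following weights.

**Lemma 2.2** (Complex Importance Weights)**.** For every $q\in(0,1)$ there is a complex random variable $X$ with
$$\mathbb P(X\ne0)=q,\qquad|X-1|\le2/q,\qquad\mathbb E|X-1|^2\le4/q,$$
such that $\mathbb Eg(X)=g(1)$ for every entire function $g$.

The ordinary importance weight, with values $0$ and $1/q$, guarantees this identity only for affine $g$.

Fix $\beta\in(0,1)$. A *questioner* adaptively submits at most $n$ vectors $\phi_i\in[0,1]^s$. The *ideal oracle* answers each with a fresh bit of mean $\beta\exp(-\gamma\sum_u\phi_i(u))$. For $y\in\mathbb C^s$, define
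$$f_i(1;y)=\beta\exp\Big(-\gamma\sum_uy_u\phi_i(u)\Big),\qquad f_i(0;y)=1-f_i(1;y).$$

---

**Algorithm 2** Coin Simulator

1. Set $\epsilon=(1-\beta)/(24\sqrt{nm})$ and $q=8m\gamma/\epsilon+64m\gamma^2s/\epsilon^2$. If $q\ge1$ or $s=0$, select every coordinate and run the ideal oracle.
2. Otherwise draw independent $X_1,\dots,X_s$ from Lemma 2.2. Select the coordinates with $X_u\ne0$, and set $F=1$.
3. Answer query $i$ with $b\in\{0,1\}$ with probability $\operatorname{Re}(Ff_i(b;X))/\operatorname{Re}F$. Then multiply $F$ by $f_i(b;X)$.
4. If the two numerators in step 3 are ever not both positive, answer $0$ from that query on.

---

The simulator reads only the selected coordinates of each query. The phase of $F$ records what earlier answers have revealed about the sample and corrects later answers accordingly.

**Lemma 2.3** (Simulation)**.** For every questioner that sees only the answers, the laws of the answer sequences of Algorithm 2 and of the ideal oracle are within total variation distance $4\sqrt{sn}\,e^{-m/2}$.

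---

**Algorithm 3** Learner for the Secret Game

1. Let $D$ be the largest power of two at most $\sqrt\tau$. Buy every record in $S$ at age $D$.
2. For each scale $k$, divide time into blocks of $k$ rounds. Before play begins, give each block an independent copy of Algorithm 2 with $n=41mk$ and $\beta=1-1/(2m)$. Its coordinates are the members of $S$ among the $2k$ rounds preceding the block. Buy its selected records at age $k$.
3. In round $t$, make up to $41m$ trials. In each trial, draw $\pi\sim\bar w_t$ and, for every scale $k$, send the current simulator the query
$$\phi(u)=\ell_u(\pi)\,\mathbb I\{k\le t-u<2k\}.$$
4. Play $\pi(x_t)$ for the first trial whose answers are all $1$. If there is none, play a fixed action.

---

### 2.3. Regret Upper Bound

**Theorem 2.1.** For every price curve, with absolute implied constants,
$$\mathfrak R_{\rm obl}(T)=\mathcal O(Km^3H\rho_{\rm obl}),\qquad\mathfrak R_{\rm sec}(T)=\mathcal O(Km^6H\rho_{\rm sec}),\qquad\mathfrak R_{\rm pub}(T)=\mathcal O(KH\rho_{\rm pub}).$$

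The purchase rates explain the formulas. Put $\eta=1/\rho$. Up to logarithms, Algorithm 1 buys a fraction $\eta+\eta^2k$ of all records at each scale $k$, and Algorithm 3 buys a fraction $\eta\sqrt k+\eta^2k^2$. Matching $k$ actions jointly therefore costs as much as matching one action with a learning rate $\sqrt k$ times larger.

**Remark 2.1.** The factor $K$ arises only because we buy whole loss vectors. It disappears if $c_k$ is the price of a whole vector. We have not optimized the powers of $m$.

### 2.4. Regret Lower Bound

**Theorem 2.2.** For every price curve, with absolute implied constants,
$$\mathfrak R_{\rm obl}(T)=\Omega(H\rho_{\rm obl}),\qquad\mathfrak R_{\rm sec}(T)=\Omega\Big(\frac{H\rho_{\rm sec}}{\ln^{1/3}(e\tau)}\Big),\qquad\mathfrak R_{\rm pub}(T)=\Omega(H\rho_{\rm pub}).$$

All three adversaries favor a new random action in each block of $k$ rounds. Learning which one, in time to use it, requires records that cost at least $c_k$. In the oblivious game, the learner can act on this knowledge up to $k$ times. In the public game, the adversary withdraws the advantage at the first purchase. In the secret game, the adversary bets against the learner's play, which limits the value of the knowledge to about $\sqrt k$ uses.

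## 3. Phase Transitions

Fix $K$, and let $\tilde\Theta$ hide factors polylogarithmic in $T$. At a constant price $c$, all three rates have order $\sqrt{TH}+(cH)^{1/3}T^{2/3}$, as in Gong and Zhang (2026). Falling prices separate them.

**Corollary 3.1** (Embargo)**.** If $c_k=\mathbb I\{k\le d\}$ for an integer $d\ge1$, then
$$
\begin{aligned}
\mathfrak R_{\rm obl}(T)&=\tilde\Theta\big(H\min\{\tau^{1/2}+(d\tau)^{1/3},\ \tau^{2/3}\}\big),\\
\mathfrak R_{\rm sec}(T)&=\tilde\Theta\big(H\min\{d^{1/4}\tau^{1/2}+(d^2\tau)^{1/3},\ \tau^{2/3}\}\big),\\
\mathfrak R_{\rm pub}(T)&=\Theta\big(H\min\{(d\tau)^{1/2},\ \tau^{2/3}\}\big).
\end{aligned}
$$

Free late observations stop improving the rate at $d=\tau$, $d=\tau^{1/2}$ and $d=\tau^{1/3}$, respectively. The secret game has a further transition at $d=\tau^{2/5}$. In the public game, it is optimal to use only the free records or only the paid ones. In the other two games, combining them can be polynomially better than using either.

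**Corollary 3.2** (Power-Law Prices)**.** If $c_k=k^{-\alpha}$ for a fixed $\alpha\ge0$, the minimax regret is $\tilde\Theta(H\tau^{\zeta})$, where
$$\zeta_{\rm obl}=\max\Big\{\frac12,\frac{2-\alpha}3\Big\},\qquad\zeta_{\rm sec}=\max\Big\{\frac12,\frac{4-\alpha}6\Big\},\qquad\zeta_{\rm pub}=\frac{2+\alpha}{3+2\alpha}.$$

This answers both questions for power laws. Information becomes effectively free at $\alpha=1/2$ in the oblivious game, at $\alpha=1$ in the secret game, and at no finite $\alpha$ in the public game. Secrecy improves the exponent for every $\alpha>0$.

## 4. Conclusion

When observations get cheaper with age, the minimax regret is governed by the price curve and by what the adversary can see. We have determined it up to logarithms for any fixed number of actions. The sharp dependence on $K$ under per-action prices remains open, as do the exact logarithmic factors and an implementation that does not enumerate $\Pi$.

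# A. Proofs for Section 2

## A.1. Proof of Lemma 2.1

The standard exponential-weights inequality gives, for every $\pi$,
$$\sum_{t\in S}\sum_{\pi'}w_t(\pi')\ell_t(\pi')-\sum_{t\in S}\ell_t(\pi)\le\frac{\ln N}\gamma+\frac{\gamma|S|}2 .$$
Let $V_t(\pi)=(\mathbb I\{t\in S\}-p)\ell_t(\pi)$. Since $\gamma\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\gamma V_t(\pi)}$ is at most $e^{\gamma^2p}$. Multiplying over rounds, summing over policies and applying Jensen's inequality gives
$$\mathbb E\max_\pi\sum_tV_t(\pi)\le\frac{\ln N}\gamma+\gamma pT .$$
Apply the first inequality to the best policy in hindsight, take expectations and divide by $p$. The quantity in the lemma is at most $2\ln N/(p\gamma)+\frac32\gamma T\le7H\rho$. ∎

## A.2. Proof of Lemma 2.2

Let $R=2/q-1>1$. The Poisson kernel of the disc of radius $R$ at the point $1$ satisfies
$$P(\vartheta)=\frac{R^2-1}{|Re^{\mathrm i\vartheta}-1|^2}\ge\frac{R-1}{R+1}=1-q .$$
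Give $X=0$ mass $1-q$, and give $X=Re^{\mathrm i\vartheta}$ mass $(P(\vartheta)-1+q)\,d\vartheta/2\pi$. The Poisson formula and the mean value property give
$$\mathbb Eg(X)=(1-q)g(0)+g(1)-(1-q)g(0)=g(1).$$
In particular, the total mass is $1$ and $\mathbb EX=1$. Finally, $|X-1|\le R+1=2/q$ and $\mathbb E|X-1|^2=qR^2-1\le4/q$. ∎

## A.3. Proof of Lemma 2.3

Assume $q<1$ and $s\ge1$. By conditioning on its seed and padding, we may assume that the questioner is deterministic and asks exactly $n$ queries. An answer string $\mathbf b$ then determines all queries, and $\phi_i$ depends only on $b_1,\dots,b_{i-1}$.

All probabilities below are taken with $\mathbf b$ drawn from the **ideal** law $P^*$, **independently** of $X$. Define
$$Z_i(y)=\gamma\sum_u(y_u-1)\phi_i(u),\qquad r_i(b;y)=\frac{f_i(b;y)}{f_i(b;\mathbf 1)},\qquad\Lambda_i(y)=\prod_{j\le i}r_j(b_j;y).$$
For fixed $y$, the ratio $r_i(b_i;y)$ has conditional mean $1$, so $\Lambda_i(y)$ is a complex martingale in $i$.

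Let $\kappa=1/(6\sqrt{nm})=4\epsilon/(1-\beta)$. Since $|e^{-z}-1|\le2|z|$ for $|z|\le1$ and $f_i(0;\mathbf 1)\ge1-\beta$,
$$|Z_i(y)|\le2\epsilon\quad\Longrightarrow\quad|r_i(b;y)-1|\le\kappa\ \text{ for both }b.\tag{1}$$
Write $\|y\|_{\mathbf b}=\max_i|Z_i(y)|$ and $X^{(u)}=(X_1,\dots,X_u,1,\dots,1)$. Let $\mathcal E$ be the event that
$$\|X^{(u)}\|_{\mathbf b}\le\epsilon\ \text{ for all }u\le s,\qquad|\Lambda_i(X)-1|\le\tfrac12\ \text{ for all }i\le n .$$

**Step 1: $\mathcal E$ is likely.** Fix $\mathbf b$ and $i$. The sequence $Z_i(X^{(u)})$ has independent centered increments of modulus at most $2\gamma/q$ and total variance at most $4\gamma^2s/q$. Take $z=4m/\epsilon$, so that $2z\gamma/q\le1$. By the exponential maximal inequality, each of $\pm\operatorname{Re}Z_i(X^{(u)})$ and $\pm\operatorname{Im}Z_i(X^{(u)})$ exceeds $\epsilon/2$ for some $u$ with probability at most
$$\exp(-z\epsilon/2+4z^2\gamma^2s/q)\le e^{-m}.$$
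So the first condition of $\mathcal E$ fails with probability at most $4ne^{-m}$.

Now fix $X$. Stop $\Lambda_i(X)$ just before the first query with $|Z_i(X)|>\epsilon$, or upon leaving the disc $|\Lambda-1|\le1/2$. By (1), its increments have modulus at most $3\kappa/2$. Azuma's inequality for the real and imaginary parts bounds the probability of leaving by $4\exp(-1/(36n\kappa^2))=4e^{-m}$. Hence $\mathbb P(\mathcal E^c)\le8ne^{-m}$.

**Step 2: a stopped version is unbiased and has a small second moment.** Let $\sigma$ be the first $u$ with $\|X^{(u)}\|_{\mathbf b}>\epsilon$, or $s$ if there is none. Put $Y=X^{(\sigma)}$.

For fixed $\mathbf b$, the function $\Lambda_n$ is entire in each coordinate. By Lemma 2.2, $\Lambda_n(X^{(u)})$ is therefore a martingale in $u$ starting at $1$. Optional stopping gives
$$\mathbb E[\Lambda_n(Y)\mid\mathbf b]=1.\tag{2}$$

One coordinate changes each $Z_i$ by at most $2\gamma/q\le\epsilon$, so $\|Y\|_{\mathbf b}\le2\epsilon$. For fixed $y$, the event $|Z_i(y)|\le2\epsilon$ is determined before $b_i$. On that event, (1) bounds the conditional mean of $|r_i(b_i;y)|^2$ by $1+\kappa^2$. Thus
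$$\mathbb E\big[|\Lambda_n(y)|^2\,\mathbb I\{\|y\|_{\mathbf b}\le2\epsilon\}\big]\le(1+\kappa^2)^n\le2 .$$
Each $X^{(u)}$ is independent of $\mathbf b$. Summing over the $s$ possible values of $\sigma$ gives $\mathbb E|\Lambda_n(Y)|^2\le2s$.

**Step 3: comparison of the laws.** Suppose $(X,\mathbf b)\in\mathcal E$. Then $Y=X$, and for every $i$ and both answers $b$,
$$|\Lambda_{i-1}(X)r_i(b;X)-1|\le\tfrac12+\tfrac32\kappa<1 .$$
So all numerators that Algorithm 2 meets along $\mathbf b$ are positive. Given $X$, its probability of producing $\mathbf b$ telescopes to $P^*(\mathbf b)\operatorname{Re}\Lambda_n(X)$. By (2), its output law $P$ satisfies
$$P(\mathbf b)\ge P^*(\mathbf b)\,\mathbb E[\operatorname{Re}\Lambda_n(Y)\mathbb I_{\mathcal E}\mid\mathbf b]\ge P^*(\mathbf b)\big(1-\mathbb E[|\Lambda_n(Y)|\mathbb I_{\mathcal E^c}\mid\mathbf b]\big).$$
By Cauchy–Schwarz,
$$\sum_{\mathbf b}(P^*(\mathbf b)-P(\mathbf b))_+\le\sqrt{2s\cdot8ne^{-m}}=4\sqrt{sn}\,e^{-m/2}.\qquad∎$$

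## A.4. Proof of Theorem 2.1

In each game, take $\rho$ to be the corresponding rate. Buying nothing gives regret at most $T\le2H\tau$. We may therefore assume $\gamma\le1$ in the public game and $\gamma\le1/m$ in the other two.

If $s$ counts the members of $S$ among at most $k$ fixed rounds, then $\mathbb Ee^s\le e^{2pk}$. Hence
$$\mathbb P(s>2pk+m)\le e^{-m}.\tag{3}$$
Note also that there are at most $m$ scales.

**Public game.** Let $k$ attain the minimum in $\rho_{\rm pub}$. Buy every record in $S$ at age $k$, and draw the policy of round $t$ from $w_{\max\{1,t-k+1\}}$.

The distributions $w_u$ and $w_{u+1}$ differ only if $u\in S$. They then differ by at most $\gamma$ in total variation, because $w_{u+1}\ge e^{-\gamma}w_u$. So the lag adds at most $\gamma pkT\le2Hk\tau/\rho\le2H\rho$ to the bound of Lemma 2.1. The expected payment is at most $Kc_kpT\le2KHc_k\tau^2/\rho^2\le2KH\rho$.

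**Oblivious game: learning loss.** Fix $t$ and $S$. In one iteration of Algorithm 1, given the current policy $\pi$, the counts $M'_u$ are independent Poisson variables with means $\lambda_{k(u)}-\gamma\ell_u(\pi)$. As a function of $\pi$, their likelihood is proportional to
$$\prod_{u\text{ young}}e^{\gamma\ell_u(\pi)}\big(\lambda_{k(u)}-\gamma\ell_u(\pi)\big)^{M'_u}.$$
Multiplying by $w_t(\pi)$ cancels the exponential factors and gives the redrawing rule. That rule is thus the posterior under the prior $w_t$, so $w_t$ is stationary for the iteration.

By (3), except with probability $me^{-m}$, every scale $k$ has at most $2pk+m$ young records. In that case $\sum_{u\text{ young}}\gamma^2/\lambda_{k(u)}\le1/4$.

We have ${\rm KL}({\rm Poisson}(a)\,\|\,{\rm Poisson}(b))\le(a-b)^2/b$, and all means are at least $\lambda_{k(u)}/2$. So the laws of $M'$ under any two policies have divergence at most $1/2$. By Pinsker's inequality they are within total variation $1/2$, and each iteration therefore halves the distance to $w_t$.

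Averaging over $S$, the expected loss in round $t$ exceeds that of the reference learner by at most $me^{-m}+2^{-2m}$. The losses are fixed, so the total learning loss is at most $7H\rho+\mathcal O(1)$.

**Oblivious game: payments.** Since $\gamma\le1/m$, a given record is bought at scale $k$ with probability at most $2mp\lambda_k=\mathcal O(m^2)(1/\rho+k/\rho^2)$. The expected payment at that scale is therefore
$$\mathcal O(Km^2H)\,(c_k\tau/\rho+c_kk\tau/\rho^2)=\mathcal O(Km^2H\rho).$$
Since $D>\tau/2$, old records cost at most $Kc_DpT\le4KHc_DD\tau/\rho^2\le4KH\rho$. Summing over scales proves the bound.

**Secret game: learning loss.** First run Algorithm 3 with ideal oracles. A trial accepts $\pi$ with probability
$$\beta^{\log_2D}\exp\Big(-\gamma\sum_{u\text{ young}}\ell_u(\pi)\Big).$$
Given $S$ and the past, an accepted policy therefore has law exactly $w_t$.

We have $\gamma pD\le\sqrt\tau/\rho\le1$ and $\gamma m\le1$. By (3), except with probability $e^{-m}$, round $t$ has at most $3/\gamma$ young records. Each trial then succeeds with probability at least $e^{-3}/2>1/41$, so all trials fail with probability at most $e^{-m}$. Hence the joint law of contexts, losses and actions is within $2Te^{-m}$ of its law under the reference learner.

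Now replace the ideal oracles by simulators, one at a time. Condition on $S$. At each replacement, the adversary, the other oracles and the rest of the learner together form a questioner that sees only this oracle's answers. Indeed, the adversary does not see purchases, and no other component's output depends on this simulator's selection except through its answers. This is the only place where secrecy is used.

There are at most $4T$ simulators, each with $s\le T$ and $n\le41mT$. By Lemma 2.3, the replacements change the joint law by $\mathcal O(T^2\sqrt m\,e^{-m/2})=\mathcal O(1/T)$ in total. The learning loss lies in $[-T,T]$, so its expectation is at most $7H\rho+\mathcal O(1)$.

**Secret game: payments.** A simulator of scale $k$ with $s\ge1$ coordinates has $q=\mathcal O(m^5)(\gamma\sqrt k+\gamma^2sk)$. Since $\min\{1,x^2\}\le x$ for $x\ge0$,
$$\min\{1,q\}=\mathcal O(m^5)\big(\gamma\sqrt k+\gamma^2(s-1)k\big).$$
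Also $\mathbb Es\le2pk$ and $\mathbb E[s(s-1)]\le4p^2k^2$. The simulator thus selects $\mathcal O(m^5k)(\sqrt k/\rho+k^2/\rho^2)$ records in expectation.

There are at most $2T/k$ simulators of scale $k$. Together they cost
$$\mathcal O(Km^5H)\,(c_k\tau\sqrt k/\rho+c_kk^2\tau/\rho^2)=\mathcal O(Km^5H\rho).$$
Since $D^2>\tau/4$, old records cost at most $Kc_DpT\le8KHc_DD^2\tau/\rho^2\le8KH\rho$. Summing over scales completes the proof. ∎

## A.5. Proof of Theorem 2.2

**Step 1: reduction to one context.** Use two actions $\pm1$ with losses $\ell_t(\pm1)=(1\mp z_t)/2$, where $z_t\in[-1,1]$. Any further actions duplicate $+1$. Present $H$ contexts in turn, each for $\tau$ rounds, and let $\Pi$ consist of all $2^H$ assignments of actions $\pm1$ to them. Set $z_t=0$ in all leftover rounds, here and below.

The total regret is at least the sum of the regrets of these phases. In each phase, the learner together with the earlier phases is a randomized learner for a new game. It therefore suffices to lower bound, for any learner and horizon $\tau$,
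$$\mathfrak r=\tfrac12\,\mathbb E\Big[\Big|\sum_tz_t\Big|-\sum_ta_tz_t\Big]+\mathbb E[\text{payments}].$$
Our adversaries are randomized, and fixing their seeds gives deterministic ones.

**Step 2: blocks and a test function.** Fix $k\le\tau$ and form $J=\lfloor\tau/k\rfloor\ge\tau/(2k)$ blocks of $k$ rounds. Draw independent uniform signs $\xi_1,\dots,\xi_J$.

Let $\nu_j$ be the expected number of records of block $j$ from which the learner buys a loss before that block's last action. Let $\nu$ be the average of the $\nu_j$. The expected payment is at least $c_kJ\nu$.

Put $h=J^{-1/2}$ and $\Xi=\sin(h\sum_j\xi_j)$, so that $|\sum_tz_t|\ge\Xi\sum_tz_t$. In each construction below, for $t$ in block $j$, the pair $(z_t,\xi_{\le j})$ is independent of $\xi_{>j}$, and $\mathbb E[z_t\mid\xi_{<j}]=0$. The sine addition formula then gives
$$\mathbb E[\Xi z_t]=\mathbb E[\Delta_j\xi_jz_t],\qquad\Delta_j=\sin h\,(\cos h)^{J-j}\cos\Big(h\sum_{i<j}\xi_i\Big).\tag{4}$$
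Here $|\Delta_j|\le h$, and
$$\mathbb E\Delta_j=\sin h\,(\cos h)^{J-1}\ge h\sin(1)\Big(1-\frac1{2J}\Big)^{J-1}\ge h\sin(1)\,e^{-1/2}\ge\frac h2 .$$
Taking $k=1$ and $z_t=\xi_t$ shows that in all three games the adversary can force
$$\mathfrak r\ge\sqrt\tau/4.\tag{5}$$

**Step 3: the public game.** In block $j$, let $I_t$ indicate that nothing from this block has been bought before round $t$. Set $z_t=I_t\xi_j$.

Both $I_t$ and $I_ta_t$ are functions of $\xi_{<j}$ and the learner's seed. Hence $\mathbb E[a_tz_t]=0$, and (4) gives $\mathbb E[\Xi z_t]=\mathbb E[\Delta_jI_t]\ge h(1/2-\nu_j)$. Therefore
$$\mathfrak r\ge\tfrac12k\sqrt J\,(\tfrac12-\nu)_++c_kJ\nu\ge\min\{k\sqrt J/8,\ c_kJ/4\}.$$

Let $k^*$ be the least $k$ with $k^{3/2}\ge c_k\sqrt\tau$. Then $\rho_{\rm pub}\le2\sqrt{k^*\tau}$. If $k^*=1$, use (5). Otherwise take $k=k^*-1$, which satisfies $k^{3/2}<c_k\sqrt\tau$. Both terms of the minimum are then $\Omega(\sqrt{k\tau})=\Omega(\rho_{\rm pub})$.

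**Step 4: a betting rule.** A *$(W,\delta)$-rule* chooses $g_t\in[-1,1]$ from $\tilde a_1,\dots,\tilde a_{t-1}$ so that, for every sequence $\tilde a\in[-1,1]^k$,
$$\sum_tg_t\tilde a_t\ge\Big(\Big|\sum_t\tilde a_t\Big|-W\Big)_+-\delta.\tag{6}$$
The choice $g_t=0$ is a $(k,0)$-rule.

Let $l=\ln(e\tau)$. We claim that a $(2\sqrt{kl},\,1/J)$-rule also exists. If $k<4l$, the choice $g_t=0$ works. Otherwise let $\omega=\sqrt{l/k}\le1/2$ and define
$$Q_t^\pm=e^{-l}\prod_{i\le t}(1\pm\omega\tilde a_i),\qquad\Phi_t=1+Q_t^++Q_t^-,\qquad g_t=\frac{Q_{t-1}^+-Q_{t-1}^-}{\Phi_{t-1}}.$$
Then $\Phi_t=\Phi_{t-1}(1+\omega g_t\tilde a_t)$. Using $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, we obtain
$$\omega\sum_tg_t\tilde a_t\ge\ln\Phi_k-\ln\Phi_0\ge\Big(\omega\Big|\sum_t\tilde a_t\Big|-\omega^2k-l\Big)_+-2e^{-l}.$$
Dividing by $\omega$ proves the claim, since $2e^{-l}/\omega\le\sqrt k/\tau\le1/J$.

**Step 5: an adversary built from a rule.** Take either rule, so that $W\ge\sqrt k$, and let $\theta\in(0,1)$. In block $j$, draw signs $y_t$ that are conditionally independent with mean $\theta\xi_j$. Restart the rule in each block, and set
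$$\tilde a_t=\tfrac12\big(a_t-\mathbb E[a_t\mid\xi_{<j}]\big),\qquad z_t=\tfrac13\big(y_t-\theta g_t+\theta\,\mathbb E[g_t\mid\xi_{<j}]\big).$$
The conditional expectations are defined recursively in $t$ from the learner's algorithm. This adversary observes only actions. When $g_t=0$, it is oblivious.

*Information.* Let $\mathcal G_j$ be generated by the learner's seed, all variables of earlier blocks, and the $y_u$ of the records counted in $\nu_j$. Every $\tilde a_t$ and $g_t$ of block $j$ is $\mathcal G_j$-measurable. Put $\mu_j=\mathbb E[\xi_j\mid\mathcal G_j]$.

The posterior mean of $\xi_j$ starts at zero. A newly bought record with sign $y$ moves it from $\mu$ to $(\mu+\theta y)/(1+\theta\mu y)$. This martingale increment has conditional second moment $\theta^2(1-\mu^2)^2/(1-\theta^2\mu^2)\le\theta^2$. The triangle inequality and the orthogonality of increments give, respectively, the two bounds in
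$$\mathbb E|\mu_j|\le\theta\min\{\nu_j,\sqrt{\nu_j}\}.\tag{7}$$

*The learner's gain.* Both $z_t$ and $\tilde a_t$ are centered given $\xi_{<j}$. Also $\mathbb E[\tilde a_ty_t]=\theta\,\mathbb E[\tilde a_t\xi_j]=\theta\,\mathbb E[\tilde a_t\mu_j]$. Summing over block $j$ and using (6),
$$3\,\mathbb E\sum_ta_tz_t=2\theta\,\mathbb E\Big[\mu_j\sum_t\tilde a_t-\sum_tg_t\tilde a_t\Big]\le2\theta\big(W\,\mathbb E|\mu_j|+\delta\big).$$

*The comparator's gain.* By (4), for each $t$ in block $j$,
$$3\,\mathbb E[\Xi z_t]=\theta\,\mathbb E\Delta_j-\theta\,\mathbb E[\Delta_j\mu_jg_t]\ge\theta h\big(\tfrac12-\mathbb E|\mu_j|\big).$$

Let $G=2W+k/\sqrt J$. Sum over blocks, and apply (7) and the concavity of $x\mapsto\min\{x,\sqrt x\}$. This gives
$$6\mathfrak r\ge\tfrac12\theta k\sqrt J-2J\delta-J\big[G\theta^2\min\{\nu,\sqrt\nu\}-c_k\nu\big].$$

We may assume $c_k>0$. If $\theta^2=c_k/G$, the bracket is nonpositive, so
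$$6\mathfrak r\ge\tfrac12k\sqrt{c_kJ/G}-2J\delta.\tag{8}$$
For any $\theta$, the bracket is at most $G^2\theta^4/(4c_k)$. Choosing $\theta^3=c_kk/(G^2\sqrt J)$ gives
$$6\mathfrak r\ge\tfrac14\big(c_kk^4J/G^2\big)^{1/3}-2J\delta.\tag{9}$$
Both choices have $\theta<1$, because $G\ge2\sqrt k$.

**Step 6: the oblivious and secret games.** In the oblivious game, use the $(k,0)$-rule. Then $G\le3k$, and (9) gives $\mathfrak r=\Omega((c_kk\tau)^{1/3})$.

In the secret game, let $k\le\sqrt\tau$ and use the second rule. Then $J\ge k$, $G\le5\sqrt{kl}$ and $J\delta=1$. The bounds (8) and (9) become
$$6\mathfrak r\ge\Omega\big(l^{-1/4}(c_k\tau)^{1/2}k^{1/4}\big)-2,\qquad6\mathfrak r\ge\Omega\big(l^{-1/3}(c_kk^2\tau)^{1/3}\big)-2 .$$

In each game, the adversary takes the best of these constructions over $k$, together with the one in (5). The latter supplies the term $\sqrt\tau$ and absorbs the additive constants. Summing over the $H$ phases proves the theorem. ∎

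# B. Proofs for Section 3

By Theorems 2.1 and 2.2, it suffices to evaluate the three rates.

## B.1. Proof of Corollary 3.1

The maxima in $\rho_{\rm obl}$ and $\rho_{\rm sec}$ are attained at $k=\min\{d,\tau\}$ and $k=\min\{d,\lfloor\sqrt\tau\rfloor\}$, respectively. Both rates have order $\tau^{2/3}$ once $d$ reaches the upper limit on $k$. The minimum in $\rho_{\rm pub}$ is attained at $k=1$ or $k=d+1$. Substitution gives the stated formulas. ∎

## B.2. Proof of Corollary 3.2

Each term in the two maxima is a power of $k$, so it is largest at an endpoint. This gives
$$\rho_{\rm obl}=\Theta\big(\tau^{1/2}+\tau^{(2-\alpha)/3}\big),\qquad\rho_{\rm sec}=\Theta\big(\tau^{1/2}+\tau^{5/8-\alpha/4}+\tau^{2/3-\alpha/6}\big).$$
In $\rho_{\rm sec}$, the third term dominates the second. In $\rho_{\rm pub}$, the terms $\sqrt{k\tau}$ and $k^{-\alpha/3}\tau^{2/3}$ balance at $k=\Theta(\tau^{1/(3+2\alpha)})$. There both have order $\tau^{(2+\alpha)/(3+2\alpha)}$. ∎
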